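\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\supt}{^\intercal}
\newcommand{\cube}{[-1,1]^N}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\rank}{rank}

\title{A Reduction from Semidefinite and Semialgebraic Conic Programs\\ with Real Data to a Single Zero-Sum Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dantzig's reduction from linear programs to zero-sum games has an exceptional case. Its known repairs either write a bound on the unknown solution into the payoffs or solve a sequence of games. The known extension to semidefinite programs needs a constraint qualification as well as a bound.

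We show that one game suffices, without a bound or a qualification. For each size of semidefinite program we give one semidefinite game of polynomial size. Its payoffs are affine functions, with small integer coefficients, of the data, which may be arbitrary real numbers scaled into $[-1,1]$. Every exact maximin strategy of the column player tells whether the program is infeasible, is unbounded, attains its optimum, or has an unattained finite optimum. It also yields the value and an optimal solution whenever they exist.

This follows from a general theorem that turns exact theorems of the alternative over semialgebraic convex cones into games. The theorem also gives a single game for conic programs over any convex cone defined by integer polynomials, played on sets derived from the cone. Finally, the signs of logarithmically many game values decide semidefinite feasibility, and this is optimal for games whose payoffs are continuous in the data.
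\end{abstract}

\section{Introduction}

The Minimax Theorem \citep{vN28} and linear programming duality are usually called equivalent. One direction is immediate, because maximin strategies solve a pair of linear programs (LPs). The other direction must overcome a real difference between the two problems. Strategies range over compact sets, and the value of a game is continuous in the payoffs. Solutions of a program may be arbitrarily large, and its feasibility and value can jump under an arbitrarily small change of the data.

This difference is the source of the exceptional case in the reduction of \citet{Dan51}, in which a maximin strategy says nothing about the program. Two remedies are known. The first builds a bound on the solutions into the game \citep{Adl13,BR23,vS24}. For rational data such a bound comes from the encoding length. For real data the dimensions and an upper bound on the magnitudes of the entries do not provide one, as the equation $zx=1$ with $|z|\le 1$ shows. The second remedy solves several games and eliminates variables in between \citep{Adl13}. Its most recent version uses up to $m+n$ games for an LP with $m$ constraints and $n$ variables \citep{AvS26}.

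\citet{ABV24} showed that two classes of LPs need neither remedy. They extend the hide-and-seek game of \citet{vN53}, so that a rescaling of the data is already the game. This raises the question of how far a reduction can reach if it may use only one game and no large numbers.

Beyond LPs the obstacles multiply. A semidefinite program (SDP) may have a duality gap, may fail to attain its optimum, and may be infeasible without a Farkas certificate. Even for small integer data, all its solutions may be doubly exponentially large \citep{PK97}. Nevertheless, we show that one game without large numbers solves every SDP. Our reduction has the following properties:
\begin{enumerate}
\item The payoffs are fixed affine functions of the rescaled data. The only computation performed on the data beforehand is a division by their largest absolute value.
\item The data are arbitrary real numbers, and no regularity is assumed.
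\item Every maximin strategy of the column player solves the program. To read it, one finds the first zero in a list of coordinates and divides one block by the preceding coordinate.
\end{enumerate}

The column player is asked for a certificate of the status of the program, multiplied by a stake $t>0$ so that it fits into her compact strategy set. She may be unable to comply, because the stake is too large. In that case she gets another attempt, with her error as the new stake. The row player checks that the errors are reported honestly and that the last one is zero. At the point where the stake first drops to zero, an exact certificate must appear. The difficulty is to show that a number of attempts \emph{independent of the data} is enough, although the certificates may be arbitrarily large. We prove that polynomially many attempts suffice.

The argument uses no special property of the semidefinite cone. We obtain the following results:
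\begin{enumerate}
\item Consider a list of conic systems over semialgebraic convex cones, with coefficients affine in the data, such that for all data at least one system is feasible. Then a single game of polynomial size finds a solution to one of them (Theorem~\ref{thm:main}).
\item Every SDP with real data is solved by one semidefinite game of polynomial size. If the SDP is feasible, the same game finds a feasible point whose slack has maximum rank (Theorem~\ref{thm:sdp}).
\item Conic programs over any convex cone defined by integer polynomials are solved by one game whose strategy sets do not depend on the data (Theorem~\ref{thm:conic}).
\item The status of an SDP is determined by the signs of logarithmically many game values. Up to a constant factor, this cannot be improved by games whose payoffs are continuous in the data (Proposition~\ref{prop:values}).
\end{enumerate}

\paragraph{Related Work}
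\citet{ITT24} extended Dantzig's construction to SDPs and semidefinite games, and \citet{Dim23} treated general conic programs. Both leave an exceptional case. The closest earlier result is due to \citet{EITT26}. They generalize the game of \citet{vS24} to SDPs, under a constraint qualification and with a bound on the solutions in the payoffs.

A semidefinite game is a pair of strictly feasible SDPs. \citet{LMT21} solve an arbitrary SDP using an exact oracle for such pairs, with a number of adaptive calls that grows with the order of the matrices. For the tasks in Theorem~\ref{thm:sdp}, our result reduces this to one call.

Several of our ingredients are known. The certificates come from facial reduction \citep{BW81} and from the exact duals of \citet{Ram97} and \citet{LP18}. These certificates are unbounded, so they do not define a game by themselves. Squaring by $2\times2$ semidefinite blocks goes back to Khachiyan \citep[see][]{PK97}. Lemma~\ref{lem:loj} is an effective {\L}ojasiewicz inequality of the kind proved by \citet{Sol91}. Lemma~\ref{lem:count} is a polynomial analogue of a lemma of Goemans on geometrically decreasing subset sums \citep[see][]{Rad98}. Our contribution is the game and the uniform bound on its length.

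\section{Preliminaries}\label{sec:prelims}

Throughout, $\|\cdot\|$ is the maximum norm, and logarithms are to base~$2$ unless indicated otherwise. For a polynomial $f$, we write $\|f\|_1$ for the sum of the absolute values of its coefficients. Cones are convex and contain the origin, but need not be closed. The relative interior of a convex set $F$ is denoted by $\ri F$.

Given a cone $K\subseteq\mathbb R^n$ and data $A\in\mathbb R^{n\times m}$, $b\in\mathbb R^n$, and $c\in\mathbb R^m$, we consider the \emph{conic program}
\[
(P)\qquad \sup\ c\supt x\quad\text{s.t.}\quad b-Ax\in K .
\]
An SDP of order $n$ is the case in which the constraint reads $S(x):=B-\sum_{j=1}^m x_jA_j\succeq0$ for symmetric $n\times n$ matrices $B,A_1,\dots,A_m$. We call $S(x)$ the \emph{slack} of $x$. Every conic program has exactly one of four \emph{outcomes}:
\begin{enumerate}[label=(\arabic*)]
\item It is infeasible.
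\item It is feasible and unbounded.
\item Its value is finite and attained.
\item Its value is finite and not attained.
\end{enumerate}
To \emph{solve} $(P)$ is to name the outcome and to provide a feasible point in cases (2)--(4), the value in cases (3) and (4), and an optimal solution in case (3).

We collect the data in a vector $z\in\mathbb R^N$. Dividing $z$ by a positive number divides the value by this number and changes nothing else. We therefore always assume $z\in\cube$.

In the \emph{zero-sum games} that we use, the row player (he) has finitely many actions, and the column player (she) picks a point $q$ of a compact convex set. Each action $a$ comes with an affine function $\pi_a$, and she pays him $\pi_a(q)$. He may randomize. The \emph{value} of the game is $\min_q\max_a\pi_a(q)$. Following \citet{ABV24}, we call the optimal strategies of either player \emph{maximin strategies}.

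The game is \emph{semidefinite} if she picks a matrix $Q\succeq0$ with $\tr Q=1$ and $\pi_a(Q)=\langle M_a,Q\rangle$ for symmetric matrices $M_a$. In the terminology of \citet{ITT24}, this is a semidefinite game in which only the diagonal of the row player's matrix matters. Its maximin strategies are the optimal solutions of the dual pair
\begin{equation}\label{eq:rowcol}
\max\Big\{u: \sum_a p_aM_a\succeq uI,\ \sum_ap_a=1,\ p\ge0\Big\},\qquad
\min\big\{v:\langle M_a,Q\rangle\le v\ \forall a,\ \tr Q=1,\ Q\succeq0\big\}.
\end{equation}
Uniform strategies give strictly feasible points of both programs.

Finally, we need a measure of the complexity of a semialgebraic set. A \emph{formula} is a Boolean combination of polynomial equations and inequalities with integer coefficients. A family of integer polynomials has \emph{format} $\sigma\ge2$ if it has at most $\sigma$ variables and at most $2^\sigma$ members, each of degree at most $2^\sigma$ and with coefficients of at most $2^\sigma$ bits. A formula in these polynomials, and the set it defines, are also said to have format $\sigma$. The members of such a family satisfy $\deg f\le D$ and $\|f\|_1\le H$ for numbers $D,H\ge 2$ with $\log D=O(\sigma)$ and $\log\log H=O(\sigma)$. We use the following consequence of effective quantifier elimination.

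\begin{theorem}[{\citealp[Theorem~14.16]{BPR06}}]\label{thm:qe}
A formula of format $\sigma$ preceded by at most two blocks of quantifiers is equivalent over $\mathbb R$ to a quantifier-free formula whose format is bounded by a fixed polynomial in $\sigma$.
\end{theorem}

For instance, the semidefinite cone has format polynomial in its dimension, since it is defined by the principal minors. By Theorem~\ref{thm:qe}, so does the copositive cone.

\section{From Certificates to a Game}\label{sec:game}

In this section, we construct the game from an abstract list of certificates and bound its length. Section~\ref{sec:conic} supplies the lists for conic programs.

\subsection{The Game}

A \emph{cap} is a compact convex set $\Delta$ with $0\in\Delta\subseteq[-1,1]^d$. It generates the cone $\cone(\Delta)=\{\lambda u:\lambda\ge0,\ u\in\Delta\}$. A \emph{certificate list} consists of systems
\[
(\Sigma_j)\qquad F_j(z)\,u=g_j(z),\quad u\in\cone(\Delta_j)\qquad\qquad(j=1,\dots,J),
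\]
where each $\Delta_j$ is a cap, and the entries of the matrices $F_j(z)$ and vectors $g_j(z)$ are affine functions of $z$ with integer coefficients. The list is \emph{exhaustive} if for every $z\in\cube$ at least one of its systems is feasible.

Let $\Gamma\ge2$ be an integer that bounds, for each scalar equation of the list, the sum of the absolute values of all integer coefficients occurring in it. The list has \emph{size} $\sigma$ if every $\Delta_j$ has format $\sigma$, and $N$, $J$, $\log\Gamma$, and the number of equations of each system are at most $\sigma$.

We add one more system, which does not depend on $z$:
\[
(\Sigma_0)\qquad u_{12}=1,\quad u_{22}=0,\quad u=\begin{pmatrix}u_{11}&u_{12}\\u_{12}&u_{22}\end{pmatrix}\succeq0 .
\]
Its cap $\Delta_0$ consists of the positive semidefinite matrices of trace at most~$1$. This system is infeasible, so it never provides a certificate. It is useful because it can be satisfied with a very small error.

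The game $G(z)$ with $\rho$ \emph{rounds} has $T=\rho(J+1)$ \emph{stages}. Each round runs through the systems $\Sigma_0,\Sigma_1,\dots,\Sigma_J$, and $j(k)$ denotes the index of the system at stage $k$. The stages merely index coordinates, and the players move once and simultaneously. The column player picks
\[
u_k\in\Delta_{j(k)}\quad\text{and}\quad t_k\in[0,1]\qquad(k=1,\dots,T).
\]
We put $t_0=\frac12$ and call the numbers $t_k$ \emph{stakes}. The row player has a \emph{final action}, which pays him $t_T$. Alternatively, he may select a stage $k$, an equation $i$, and a sign, and receive
\begin{equation}\label{eq:pay}
\pm\big(F_{j(k)}(z)\,u_k-t_{k-1}\,g_{j(k)}(z)\big)_i-\Gamma t_k .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider an exhaustive certificate list of size $\sigma$, and let $G(z)$ have at least $\sigma^C$ rounds. Then, for every $z\in\cube$:
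\begin{enumerate}
\item The value of $G(z)$ is zero.
\item Every maximin strategy of the column player has a first stage $k$ with $t_k=0$. For this stage, $j(k)\ne0$, and $u_k/t_{k-1}$ solves $\Sigma_{j(k)}$.
\item Every solution of each of $\Sigma_1,\dots,\Sigma_J$ arises in this way from some maximin strategy.
\end{enumerate}
\end{theorem}

Squaring alone cannot prove the theorem, since no fixed number of squarings makes the stake small enough for all data. The next example shows the second mechanism at work.

\begin{example}
Let $N=1$ and $\Delta_1=\Delta_2=[-1,1]$. Let $\Sigma_1$ be $zu=1$, and let $\Sigma_2$ be $zu=0$, $u=1$. Suppose that $z$ is tiny but nonzero. The only certificate is then $u=1/z$, which fits into the cap once the stake is at most $|z|$. The system $\Sigma_2$ is infeasible, but it is feasible for the nearby data $0$. Playing $u_k=t_{k-1}$ in this system leaves an error of at most $|z|$. Hence, one attempt at the \emph{wrong} certificate lowers the stake to the scale that the right certificate needs.\hfill$\lhd$
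\end{example}

In general, the data can be close to degenerate in many ways and at many scales. We will show that polynomially many rounds take the stake past the next scale, and that only polynomially many scales matter.

\subsection{Three Lemmas on Polynomials}

For a formula $\Phi(z,t)$, we regard its polynomials as polynomials in $t$. Their coefficients are polynomials in $z$, which we call the \emph{coefficients of $\Phi$}. The first lemma is a form of Cauchy's bound on roots.

\begin{lemma}\label{lem:cauchy}
Let $\Phi(z,t)$ be a formula whose coefficients $f$ satisfy $\|f\|_1\le H$, where $H\ge1$. Let $z\in\cube$ and $0<\theta\le1$ be such that every coefficient has $f(z)=0$ or $|f(z)|\ge\theta$. If $\Phi(z,t)$ holds for all sufficiently small $t>0$, then it holds for all $0<t\le\theta/(3H)$.
\end{lemma}

\begin{proof}
Consider a polynomial $\sum_if_i(z)t^i$ of $\Phi$ that does not vanish identically in $t$, and let $e$ be the least index with $f_e(z)\neq0$. For $0<t\le\theta/(3H)$, its terms with $i>e$ have total absolute value at most $t^eHt/(1-t)\le t^e\theta/2$. So the polynomial has the sign of $f_e(z)$ throughout this interval. Hence, the truth value of $\Phi(z,t)$ is constant on the interval.
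\end{proof}

The second lemma moves a point at which some polynomials are small to a point at which they vanish.

\begin{lemma}\label{lem:loj}
Let $\mathcal P$ be a family of format $\sigma$ in $N$ variables. There is an integer $R$, bounded by a fixed polynomial in $\sigma$, such that the following holds for every $E\ge2^R$. If $\mathcal S\subseteq\mathcal P$, $0\le\delta\le\frac12$, and $z\in\cube$ satisfy $|f(z)|\le\delta^E$ for all $f\in\mathcal S$, then $\mathcal S$ has a common zero $z'\in\cube$ with $\|z-z'\|\le\delta$.
\end{lemma}

\begin{proof}
The case $\delta=0$ is trivial. Fix $\mathcal S$, and let $\Psi(\delta,t)$ be the following statement: for every $z\in\cube$ with $|f(z)|\le t$ for all $f\in\mathcal S$, there is a common zero $z'\in\cube$ of $\mathcal S$ with $\|z-z'\|\le\delta$.

For fixed $\delta>0$, the points of the cube at distance at least $\delta$ from all common zeros in the cube form a compact set without a common zero. Thus, $\Psi(\delta,t)$ holds for all sufficiently small $t>0$. By Theorem~\ref{thm:qe}, $\Psi$ is equivalent to a formula whose coefficients are integer polynomials in $\delta$ of degree at most $D$ and norm at most $H$. Here, $\log D$ and $\log\log H$ are polynomially bounded in $\sigma$, uniformly in $\mathcal S$.

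Let $0<\delta\le1/(6H)$. The lowest nonzero term of a nonzero coefficient $f$ is an integer multiple of some $\delta^e$ with $e\le D$. Therefore, $|f(\delta)|\ge\delta^e(1-H\delta)\ge\delta^D/2$. Lemma~\ref{lem:cauchy} gives $\Psi(\delta,t)$ for $0<t\le\delta^D/(6H)$, and in particular $\Psi(\delta,\delta^{D+1})$.

For arbitrary $0<\delta\le\frac12$, we apply this to $\delta^{E_0}$, where $E_0=\lceil\log(6H)\rceil$. This proves the claim for every $E\ge E_0(D+1)$, and the logarithm of this number is polynomially bounded in $\sigma$.
\end{proof}

The third lemma limits the number of scales that can occur at one point. Its bound depends neither on the point nor on how small the values are.

\begin{lemma}\label{lem:count}
Let $f_1,\dots,f_\kappa$ be integer polynomials in $N$ variables with $\deg f_k\le D$ and $\|f_k\|_1\le H$, where $D,H\ge2$. Suppose that some $z\in\mathbb R^N$ satisfies
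\[
0<|f_1(z)|\le\tfrac12\qquad\text{and}\qquad 0<|f_{k+1}(z)|\le f_k(z)^2\quad(1\le k<\kappa).
\]
Then $\kappa=O\big(N\log(ND)+\log\log H\big)$.
\end{lemma}

\begin{proof}
Put $\ell_k=-\log|f_k(z)|$. From $\ell_1\ge1$ and $\ell_{k+1}\ge2\ell_k$, induction gives $\ell_k\ge1+\sum_{i<k}\ell_i$. Consider the $2^\kappa$ products $f_I=\prod_{k\in I}f_k$ for $I\subseteq\{1,\dots,\kappa\}$. Their absolute values at $z$ are nonzero, and any two differ by a factor of at least $2$. In a nonempty sum of distinct products with signs $\pm1$, the largest term at $z$ therefore exceeds all the others together.

It follows that the $2^{2^\kappa}$ sums of subfamilies of these products are distinct polynomials. Each has degree at most $\kappa D$ and integer coefficients of absolute value at most $(2H)^\kappa$. Counting such polynomials and taking logarithms yields
\[
2^\kappa\le(\kappa D+1)^N\big(\kappa\log(2H)+2\big),
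\]
which implies the bound.
\end{proof}

\subsection{The Stakes Reach Zero}

For $z\in\cube$ and $t\in[0,1]$, define
\[
h_j(z,t)=\frac1\Gamma\min_{u\in\Delta_j}\|F_j(z)u-t\,g_j(z)\| .
\]
This is the least next stake with which the column player keeps the payments \eqref{eq:pay} nonpositive. These functions have four properties:
\begin{enumerate}[label=(\roman*)]
\item $h_j(z,t)\le t$. Indeed, we may take $u=0$, and $\|g_j(z)\|\le\Gamma$.
\item $h_j(z,t)$ is nondecreasing in $t$. Indeed, $u\in\Delta_j$ implies $\lambda u\in\Delta_j$ for $0\le\lambda\le1$, so $h_j(z,\lambda t)\le\lambda h_j(z,t)$.
\item $|h_j(z,t)-h_j(z',t)|\le\|z-z'\|$. This follows from $\|u\|\le1$, $t\le1$, and the choice of $\Gamma$.
\item $h_0(z,t)\le t^2$ for $t\le\frac12$. Indeed, we may take $u_{11}=\frac12$, $u_{12}=t$, and $u_{22}=2t^2$, and use $\Gamma\ge2$.
\end{enumerate}
The \emph{greedy stakes} are $\tau_0=\frac12$ and $\tau_k=h_{j(k)}(z,\tau_{k-1})$. By (i), they are nonincreasing.

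\begin{proposition}\label{prop:zero}
For an exhaustive list of size $\sigma$, the greedy stakes reach zero within a number of rounds that is bounded by a fixed polynomial in $\sigma$, uniformly in $z\in\cube$.
\end{proposition}

\begin{proof}
Let $\Phi(z,t)$ state that $F_j(z)u=t\,g_j(z)$ for some $j\ge1$ and some $u\in\Delta_j$. Since the list is exhaustive, at every point of the cube this holds for all sufficiently small $t>0$. By Theorem~\ref{thm:qe}, we may take $\Phi$ to be a quantifier-free formula of format polynomial in $\sigma$. Let $\mathcal P$ be the family of its coefficients, and let $D,H\ge2$ bound their degrees and norms.

Choose $R$ so that Lemma~\ref{lem:loj} applies to $\mathcal P$ with $E=2^R$, and so that $2^E\ge6DH$. The numbers $R$, $\log D$, and $\log\log H$ are polynomially bounded in $\sigma$ and do not depend on $z$.

Now fix $z$, and let $r_i$ be the greedy stake after $i$ complete rounds. By (i) and (ii), we have $r_{i+1}\le h_j(z,r_i)$ for every $j$. With (iv) and (iii), this gives
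\begin{align}
r_{i+1}&\le r_i^2,\label{eq:square}\\
r_{i+1}&\le\|z-z'\|\quad\text{for every }z'\in\cube\text{ that satisfies }\Phi(z',r_i).\label{eq:jump}
\end{align}
In particular, $r_i\le2^{-E}\le1/(6DH)$ for $i\ge R$.

\medskip
\noindent\emph{Claim. If $i\ge R$ and $r_{i+R+3}>0$, then some $f\in\mathcal P$ satisfies $0<|f(z)|<r_i$ and $r_{i+R+3}\le f(z)^2$.}
\medskip

To prove the claim, write $r=r_i$ and let $\mathcal S=\{f\in\mathcal P:|f(z)|<r\}$. Let $a$ be the largest value of $|f(z)|$ for $f\in\mathcal S$, or $0$ if $\mathcal S$ is empty. Put $\delta=a^{1/E}$. Since $a<2^{-E}$, we have $\delta<\frac12$. We first show that
\begin{equation}\label{eq:delta}
r_{i+2}\le\delta .
\end{equation}
If $\delta\ge r^2$, this follows from \eqref{eq:square}. So let $\delta<r^2$. By Lemma~\ref{lem:loj}, the members of $\mathcal S$ have a common zero $z'\in\cube$ with $\|z-z'\|\le\delta$. Every $f\in\mathcal P$ has Lipschitz constant at most $DH$ on the cube. Hence, every $f\in\mathcal P\setminus\mathcal S$ satisfies
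\[
|f(z')|\ge r-DHr^2\ge r/2 .
\]
Thus, Lemma~\ref{lem:cauchy} applies at $z'$ with $\theta=r/2$, and $\Phi(z',t)$ holds for $0<t\le r/(6H)$. Since $0<r_{i+1}\le r^2\le r/(6H)$, we obtain $\Phi(z',r_{i+1})$. Now \eqref{eq:jump} gives \eqref{eq:delta}.

Applying \eqref{eq:square} another $R+1$ times yields $r_{i+R+3}\le\delta^{2E}=a^2$. The left-hand side is positive, so $a>0$. A polynomial in $\mathcal S$ that attains $a$ proves the claim.

Finally, suppose that $r_{R+\kappa(R+3)}>0$. Apply the claim at $i=R+(k-1)(R+3)$ for $k=1,\dots,\kappa$. This gives $f_1,\dots,f_\kappa\in\mathcal P$ with $0<|f_1(z)|<\frac12$ and
\[
0<|f_{k+1}(z)|<r_{R+k(R+3)}\le f_k(z)^2\qquad(1\le k<\kappa).
\]
By Lemma~\ref{lem:count}, $\kappa$ is polynomially bounded in $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $C$ so that $\sigma^C$ exceeds the bound of Proposition~\ref{prop:zero} by at least one.
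\begin{enumerate}
\item The final action guarantees the row player $t_T\ge0$. Conversely, let the column player use the greedy stakes together with minimizers $u_k$ from the definition of $h_{j(k)}$. Then all payments \eqref{eq:pay} are nonpositive and $t_T=0$.
\item Against a maximin strategy, all payments are nonpositive, so $t_T=0$. Since $t_0>0$, there is a first stage $k$ with $t_k=0$, and $t_{k-1}>0$. The payments \eqref{eq:pay} at this stage give $F_{j(k)}(z)u_k=t_{k-1}g_{j(k)}(z)$. Hence, $u_k/t_{k-1}$ solves $\Sigma_{j(k)}$. As $\Sigma_0$ is infeasible, $j(k)\neq0$.
\item Let $u$ solve $\Sigma_j$, and choose $0<\varepsilon\le1$ with $\varepsilon u\in\Delta_j$. Play greedily up to the first stage whose greedy stake is zero, but announce the stake $\varepsilon$ there. A complete round still follows. Play $(u_k,t_k)=(0,\varepsilon)$ until the next stage with $j(k)=j$. Play $(\varepsilon u,0)$ at that stage and $(0,0)$ afterwards. All payments are nonpositive, and the solution displayed is $u$.\qedhere
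\end{enumerate}
\end{proof}

\section{Solving Conic Programs}\label{sec:conic}

It remains to find an exhaustive list whose solutions solve $(P)$. The ordinary dual does not give one, because strong duality can fail. We use exact duals instead.

\subsection{Certificates from Exact Duals}

An \emph{exact dual} of $(P)$ is a conic minimization program $(P^*)$. Its cone depends only on $K$ and $m$, and its data are affine functions of $(A,b,c)$ with integer coefficients. For all data, it must satisfy two conditions:
\begin{enumerate}[label=(D\arabic*)]
\item The objective value of every feasible point of $(P^*)$ is at least that of every feasible point of $(P)$.
\item If $(P)$ is feasible and has a finite value $v$, then some feasible point of $(P^*)$ has objective value $v$.
\end{enumerate}
Minimization programs are dualized by changing signs. In particular, $(P^{**})$ denotes an exact dual of $(P^*)$.

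Exact duals also negate systems. Given a system $\Sigma$ of the form $b-Ax\in K$, consider
\[
\sup\{\lambda:\lambda b-Ax\in K,\ \lambda\le1\}.
\]
The origin is feasible. The value is $1$ if $\Sigma$ is feasible and $0$ otherwise. Let $\neg\Sigma$ consist of the constraints of an exact dual of this program and the condition that the dual objective is at most $0$. By (D1) and (D2), $\neg\Sigma$ is feasible if and only if $\Sigma$ is not. For a program, $\neg$ refers to its constraints.

We define four systems, in which each negated part has its own variables:
\begin{enumerate}[label=$\Sigma_{\arabic*}$:]
\item $\neg(P)$.
\item $x$ is feasible for $(P)$, and $\neg(P^*)$.
\item $x$ is feasible for $(P)$, $y$ is feasible for $(P^*)$, and their objective values agree.
\item $x$, $y$, and $w$ are feasible for $(P)$, $(P^*)$, and $(P^{**})$, the objective values of $y$ and $w$ agree, and $\neg\Sigma_3$.
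\end{enumerate}
All their coefficients are affine in the data, and dualization is nested at most twice.

\begin{lemma}\label{lem:list}
The system $\Sigma_j$ is feasible if and only if $(P)$ has outcome $(j)$. Any solution of it solves $(P)$.
\end{lemma}

\begin{proof}
For $j=1$ this holds by construction. By (D1) and (D2), a feasible program is unbounded if and only if $(P^*)$ is infeasible. This settles $j=2$.

Next, both $(P)$ and $(P^*)$ are feasible if and only if $(P)$ has a finite value $v$. In that case, $(P^*)$ has the attained minimum $v$. Hence, $\Sigma_3$ is feasible if and only if $(P)$ attains a finite value, and its solutions are the pairs of optimal solutions.

If $(P)$ has the finite value $v$, then (D2) for $(P^*)$ provides feasible $y$ and $w$ with equal objective values. By (D1) for $(P^*)$, every such $y$ is optimal and has objective value $v$. Therefore, $\Sigma_4$ is feasible if and only if the value is finite and not attained, and each of its solutions gives the value.
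\end{proof}

Both applications below use the basic step of facial reduction.

\begin{lemma}\label{lem:facial}
Let $F$ be a cone, and let $\mathcal A$ be an affine space that meets $F$ but not $\ri F$. Then some linear functional vanishes on $\mathcal A$, is nonnegative on $F$, and is positive on $\ri F$.
\end{lemma}

\begin{proof}
There is a hyperplane $\{s:y\supt s=\beta\}$ containing $\mathcal A$ such that $y\supt s>\beta$ on $\ri F$ \citep[Theorem~11.2]{Roc70}. Since $F$ is a cone, $y\supt s\ge0$ on $F$ and $\beta\le0$. A point of $\mathcal A\cap F$ shows that $\beta\ge0$.
\end{proof}

\subsection{Semidefinite Programs}

We use the following duality theorem, which needs no constraint qualification.

\begin{theorem}[\citealp{Ram97}]\label{thm:ramana}
For the SDP $\sup\{c\supt x:B-\sum_{j=1}^m x_jA_j\succeq0\}$, the following program satisfies (D1) and (D2). Its variables are symmetric matrices $U,U_1,\dots,U_m$ and square matrices $W_1,\dots,W_m$, and $W_0=0$.
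\begin{align*}
\min\quad&\langle B,U+W_m\rangle\\
\text{s.t.}\quad&\langle A_j,U+W_m\rangle=c_j\quad(1\le j\le m),\qquad U\succeq0,\\
&\langle A_j,U_i+W_{i-1}\rangle=\langle B,U_i+W_{i-1}\rangle=0,\qquad
\begin{pmatrix}U_i&W_i\\W_i\supt&I\end{pmatrix}\succeq0\quad(1\le i,j\le m).
\end{align*}
\end{theorem}

This exact dual is again an SDP, and its size is polynomial in $m$ and $n$. A similar system certifies maximum rank. Let $\mathcal R$ be the following system in a vector $x^\circ$, symmetric matrices $U_i,V_i,V$, and square matrices $W_i$, where $i=1,\dots,n$ and $U_0=0$:
\begin{gather*}
S(x^\circ)\succeq0,\qquad U_i\succeq0,\qquad
\begin{pmatrix}U_{i-1}&W_i\\W_i\supt&V_i\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}S(x^\circ)+U_n&I\\I&V\end{pmatrix}\succeq0,\\
U_i+W_i+W_i\supt\ \text{ is orthogonal to }B,A_1,\dots,A_m .
\end{gather*}

\begin{lemma}\label{lem:rank}
If the SDP is feasible, then so is $\mathcal R$. In every solution of $\mathcal R$, the matrix $S(x^\circ)$ has maximum rank among the slacks of feasible points.
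\end{lemma}

\begin{proof}
Given $U_{i-1}\succeq0$, a suitable $V_i$ exists if and only if the range of $W_i$ lies in the range of $U_{i-1}$. A suitable $V$ exists if and only if $S(x^\circ)+U_n\succ0$.

Let $S$ be any feasible slack. If $SU_{i-1}=0$, then $SW_i=0$. Orthogonality then gives $\langle S,U_i\rangle=0$, and hence $SU_i=0$. By induction, $SU_n=0$. Therefore, $\rank S\le n-\rank U_n\le\rank S(x^\circ)$.

To construct a solution, suppose that $U_{i-1}$ has been chosen. Let $\Pi$ be the orthogonal projector onto its kernel, and let $F$ be the cone of positive semidefinite matrices with range in this kernel. By the preceding argument, $F$ contains all feasible slacks.

If some slack $S(x^\circ)$ lies in $\ri F$, then $S(x^\circ)+U_{i-1}\succ0$. In this case, we put $U_i=U_{i-1}$ and $W_i=-U_{i-1}/2$. Otherwise, Lemma~\ref{lem:facial} gives a symmetric matrix $Y$, orthogonal to $B$ and all $A_j$, with $0\ne\Pi Y\Pi\succeq0$. We then put
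\[
U_i=U_{i-1}+\Pi Y\Pi,\qquad W_i=\tfrac12(I-\Pi)(Y-U_i)(I+\Pi).
\]
Since $\Pi(Y-U_i)\Pi=0$, we have $U_i+W_i+W_i\supt=Y$. The range condition holds, and $\rank U_i>\rank U_{i-1}$. If the first case never occurs, then $U_n\succ0$, and any feasible $x^\circ$ completes the solution.
\end{proof}

\begin{theorem}\label{thm:sdp}
For all $m$ and $n$, there is a semidefinite game, depending on the data $z\in\cube$ of an SDP with $m$ variables and order $n$, with the following properties.
\begin{enumerate}
\item The number and the order of its payoff matrices are polynomial in $m$ and $n$. Their entries are affine functions of $z$ with integer coefficients of polynomial magnitude. These functions can be computed in time polynomial in $m$ and $n$.
\item For all real $z\in\cube$, every maximin strategy of the column player solves the SDP. The position of the first zero in a fixed list of diagonal entries names the outcome $(j)$. The corresponding block, divided by the preceding stake, is a solution of $\Sigma_j$.
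\item If the SDP is feasible, this solution also contains a feasible point whose slack has maximum rank.
\end{enumerate}
\end{theorem}

\begin{proof}
Form $\Sigma_1,\dots,\Sigma_4$ with the dual of Theorem~\ref{thm:ramana}, and append $\mathcal R$ to the last three. By Lemmas~\ref{lem:list} and~\ref{lem:rank}, the system of the actual outcome is the only feasible one.

Introduce slack variables and write free variables as differences of nonnegative ones. Then place all blocks of a system on the diagonal of one positive semidefinite matrix, whose other entries occur in no equation. As its cap, take the positive semidefinite matrices of trace at most $1$. We obtain an exhaustive list. Since dualization was nested at most twice, its size and $\Gamma$ are polynomial in $m$ and $n$. Let $G(z)$ be the game of Theorem~\ref{thm:main}.

We now turn $G(z)$ into a semidefinite game. The column player picks $Q\succeq0$ of trace $1$, with diagonal blocks $u_1,\dots,u_T$ and further diagonal entries $s,t_1,\dots,t_T$. We put $t_0=s/2$, which makes all payments linear in $Q$. The row player keeps his actions and receives new ones that pay $\tr u_k-s$ and $t_k-s$, for $k=1,\dots,T$.

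The final action shows that the value is nonnegative. A maximin strategy of $G(z)$, extended by $s=1$, arranged block-diagonally, and divided by its trace, makes all payments nonpositive. So the value is zero.

Conversely, suppose that $Q$ makes all payments nonpositive. If $s$ were zero, the new actions would force $\tr Q=0$. Hence, $s>0$, and the blocks of $Q/s$ form a maximin strategy of $G(z)$. The second and third statements now follow from Theorem~\ref{thm:main} and Lemmas~\ref{lem:list} and~\ref{lem:rank}. The first holds by construction, after multiplying all payments by $4$ to clear denominators.
\end{proof}

\subsection{Arbitrary Semialgebraic Cones}

For a cone $K\subseteq\mathbb R^n$, let $K^{\mathrm{lex}}$ be the set of tuples $(y_1,\dots,y_{n+1})$ of vectors such that $(y_1\supt s,\dots,y_{n+1}\supt s)$ is lexicographically nonnegative for every $s\in K$. This is a convex cone, namely the facial reduction cone of \citet{LP18}. Their exact dual of $(P)$ is
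\begin{equation}\label{eq:lex}
\min\ b\supt y_{n+1}\quad\text{s.t.}\quad A\supt y_{n+1}=c,\quad A\supt y_i=0,\ \ b\supt y_i=0\ \ (i\le n),\quad(y_1,\dots,y_{n+1})\in K^{\mathrm{lex}} .
\end{equation}
The cone $K^{\mathrm{lex}}$ is usually not closed, and we must dualize twice. We therefore include a proof that does not assume closedness.

\begin{lemma}\label{lem:lex}
For every cone $K$, the program \eqref{eq:lex} is an exact dual of $(P)$.
\end{lemma}

\begin{proof}
Let $x$ and $(y_i)$ be feasible, and put $s=b-Ax\in K$. Then $y_i\supt s=0$ for $i\le n$, and hence $0\le y_{n+1}\supt s=b\supt y_{n+1}-c\supt x$. This proves (D1).

For (D2), let $\mathcal A=\{b-Ax:x\in\mathbb R^m\}$ and $K_0=K$. As long as $\mathcal A$ misses $\ri K_{i-1}$, take $y_i$ from Lemma~\ref{lem:facial} and put $K_i=K_{i-1}\cap y_i^\perp$. This cone contains $\mathcal A\cap K$ and has smaller dimension than $K_{i-1}$. After $k\le n$ steps, $\mathcal A$ meets $\ri K_k$. Put $y_i=0$ for $k<i\le n$.

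Replacing $K$ by $K_k$ does not change the feasible set of $(P)$. Replacing $K_k$ by its closure does not change the value $v$, because every point of the closure can be approached along a segment from a point of $\mathcal A\cap\ri K_k$. Ordinary conic duality under Slater's condition now gives a vector $y_{n+1}$ that is nonnegative on $K_k$ and satisfies $A\supt y_{n+1}=c$ and $b\supt y_{n+1}=v$. By construction, $(y_1,\dots,y_{n+1})\in K^{\mathrm{lex}}$.
\end{proof}

A cone that is not closed can still be generated by a compact set.

\begin{lemma}\label{lem:cap}
Every cone $K\subseteq\mathbb R^d$ of format $\sigma$ is generated by a cap whose format is polynomial in $\sigma$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ be the polynomials in a formula for $K$. Let $X$ consist of the points $\theta u$ such that $0<\theta\le1$, $u\in K\cap[-1,1]^d$, and every $f\in\mathcal P$ has $f(u)=0$ or $|f(u)|\ge\theta$. Then $X\subseteq K\cap[-1,1]^d$, and $X$ contains a positive multiple of every point of $K$, including the origin.

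We claim that $X$ is closed. Given a convergent sequence $\theta_\nu u_\nu$ in $X$, pass to a subsequence on which $\theta_\nu\to\theta$, $u_\nu\to u$, and the signs of all $f(u_\nu)$ are constant. If $\theta=0$, the limit is $0\in X$. If $\theta>0$, every $f\in\mathcal P$ has the same sign at $u$ as at $u_\nu$, and $|f(u)|\ge\theta$ when this sign is nonzero. So $u\in K$ and $\theta u\in X$.

The convex hull of $X$ is therefore a cap that generates $K$. By Carath\'eodory's theorem, it is defined by a formula of polynomial format with one block of existential quantifiers. Theorem~\ref{thm:qe} completes the proof.
\end{proof}

\begin{theorem}\label{thm:conic}
Let $K$ be a convex cone of format $\sigma$, not necessarily closed, and let $m\ge1$. There is a zero-sum game, depending on the data $z\in\cube$ of a conic program $(P)$ over $K$ with $m$ variables, with the following properties.
\begin{enumerate}
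\item The strategy sets depend only on $K$ and $m$. The column player's set is compact and convex. Its format and the number of actions of the row player are polynomial in $\sigma$ and $m$.
\item The payments are affine in $z$, with integer coefficients of polynomial magnitude.
\item For all real $z\in\cube$, every maximin strategy of the column player solves $(P)$ by the rule of Theorem~\ref{thm:main}.
\end{enumerate}
\end{theorem}

\begin{proof}
Form $\Sigma_1,\dots,\Sigma_4$ with the dual \eqref{eq:lex}, and introduce slack variables. Their cones arise from $K$, $\mathbb R$, $\mathbb R_{\ge0}$, and $\{0\}$ by products and by at most two nested applications of $K\mapsto K^{\mathrm{lex}}$. This operation uses one block of universal quantifiers. By Theorem~\ref{thm:qe}, all these cones have polynomial format, and so do their caps from Lemma~\ref{lem:cap}.

By Lemmas~\ref{lem:lex} and~\ref{lem:list}, the list is exhaustive and its solutions solve $(P)$. Its size and $\Gamma$ are polynomial in $\sigma$ and $m$. We apply Theorem~\ref{thm:main} and double all payments.
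\end{proof}

\section{Discussion}

Our results locate the reason why a single game can replace a conic program. It is enough that the program has exact conic certificates and that the cones are semialgebraic. Polyhedrality, strong duality for the ordinary dual, and bounds on the solutions are all unnecessary. We close by discussing what such a game can and cannot do.

\subsection{Information in the Value of the Game}

In the reduction of \citet{ABV24}, the sign of the value tells whether the LP has an optimal solution. The value of our game is always zero, but the values of its initial segments are informative.

\begin{proposition}\label{prop:values}
\leavevmode
\begin{enumerate}
\item The outcome of an SDP with $m$ variables, order $n$, and data in $\cube$ is determined by the signs of the values of $O(\log(m+n))$ adaptively chosen semidefinite games. They are taken from a fixed list of games of polynomial size with payoffs affine in the data.
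\item Consider a finite decision tree whose inner nodes branch on the signs of continuous functions of the data in $\cube$. If it decides feasibility for all SDPs with $m$ variables and order $2m+2$, then its depth is at least $\log_3(4m+1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\leavevmode
\begin{enumerate}
\item Let $G_k$ be the game from the proof of Theorem~\ref{thm:sdp} with only its first $k$ stages, so that the final action pays $t_k$. Its value is nonnegative, and it is zero if $\tau_k=0$. Conversely, consider a strategy that makes all payments nonpositive, divided by its entry $s>0$. By (ii) and induction, its stakes satisfy $t_i\ge\tau_i$, so $\tau_k=0$.

Hence, $G_k$ has value zero if and only if $\tau_k=0$. Binary search finds the first such $k\le T$. For this $k$, the system $\Sigma_{j(k)}$ is feasible, so the outcome is $(j(k))$.

\item For $z\in[0,1]^{2m}$, consider the equations
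\[
z_1x_1=1,\qquad z_{2i}x_i=z_{2i+1}x_{i+1}\quad(1\le i<m),\qquad z_{2m}x_m=0 .
\]
They form a diagonal SDP of order $2m+2$. If exactly the first $k$ coordinates of $z$ are positive, they are feasible if and only if $k$ is odd.

Start at $z=0$ and make the coordinates positive one at a time. Choose each so small that every function in the tree that is currently nonzero keeps its sign. The answer changes at each of the $2m$ steps, so at each step some further function becomes nonzero. The tree therefore has at least $2m$ inner nodes. A ternary tree of depth $d$ has at most $(3^d-1)/2$.\qedhere
\end{enumerate}
\end{proof}

The value of a game is continuous in its payoffs. So even for LPs, no single game with payoffs continuous in the data can reveal feasibility through the sign of its value.

\subsection{Computational Considerations}

Both programs in \eqref{eq:rowcol} are strictly feasible. Theorem~\ref{thm:sdp} therefore solves an arbitrary SDP with one call to an exact solver for strictly feasible pairs. The solver may return any optimal solution, and in particular need not return one of maximum rank. For rational data, the reduction runs in polynomial time. Doubly exponentially small numbers may appear in the strategies, but the payoffs have polynomial encoding length.

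There are three limitations. First, the maximin strategy must be exact, because reading it involves testing the stakes for zero. We obtain a reduction, and not a polynomial-time algorithm for SDPs. Second, the exponent in the number of rounds comes from quantifier elimination, and we have not tried to optimize it. Third, the strategy set in Theorem~\ref{thm:conic} is derived from $K$, but we do not claim that optimizing over it is as easy as optimizing over $K$. In Theorem~\ref{thm:sdp}, the game stays within the class of semidefinite cones.

\subsection{Relationship with von Neumann's Reduction}

Our game can also be read as a game of hide-and-seek. Unless the column player exhibits a certificate, she must hide an error somewhere between the initial stake $\frac12$ and the final stake $0$. The row player seeks the equation in which it is hidden.

As in the reductions of \citet{vN53} and \citet{ABV24}, there is one game, the data enter it after a rescaling, and no large numbers occur. Unlike those reductions, ours does not identify the two players with the primal and the dual program, since the column player holds the entire certificate. It also uses the $2\times2$ blocks of $\Sigma_0$ even when $K$ is polyhedral. We leave open whether, for SDPs with real data, there is a game of polynomial size in which one player controls only primal variables and the other only dual variables.

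\begin{thebibliography}{99}

\bibitem[Adler(2013)]{Adl13}
I.~Adler. The equivalence of linear programs and zero-sum games. \emph{International Journal of Game Theory}, 42(1):165--177, 2013.

\bibitem[Adler et~al.(2024)]{ABV24}
I.~Adler, M.~Bullinger, and V.~V. Vazirani. A generalization of von Neumann's reduction from the assignment problem to zero-sum games. arXiv:2410.10767, 2024.

\bibitem[Adler and von Stengel(2026)]{AvS26}
I.~Adler and B.~von Stengel. Simplified equivalence of linear programming and zero-sum games. arXiv:2612.00930, 2026.

\bibitem[Basu et~al.(2006)]{BPR06}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem[Borwein and Wolkowicz(1981)]{BW81}
J.~M. Borwein and H.~Wolkowicz. Regularizing the abstract convex program. \emph{Journal of Mathematical Analysis and Applications}, 83(2):495--530, 1981.

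\bibitem[Brooks and Reny(2023)]{BR23}
B.~Brooks and P.~J. Reny. A canonical game---75 years in the making---showing the equivalence of matrix games and linear programming. \emph{Economic Theory Bulletin}, 11:171--180, 2023.

\bibitem[Dantzig(1951)]{Dan51}
G.~B. Dantzig. A proof of the equivalence of the programming problem and the game problem. In T.~C. Koopmans, editor, \emph{Activity Analysis of Production and Allocation}, pages 330--335. Wiley, 1951.

\bibitem[Dimou(2023)]{Dim23}
N.~Dimou. On the equivalence of zero-sum games and conic programs. arXiv preprint, 2023.

\bibitem[Elliott et~al.(2026)]{EITT26}
J.~Elliott, C.~Ickstadt, T.~Theobald, and E.~Tsigaridas. On the equivalence of semidefinite programming and zero-sum semidefinite games. arXiv:2604.22495, 2026.

\bibitem[Ickstadt et~al.(2024)]{ITT24}
C.~Ickstadt, T.~Theobald, and E.~Tsigaridas. Semidefinite games. \emph{International Journal of Game Theory}, 53:827--857, 2024.

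\bibitem[Liu and Pataki(2018)]{LP18}
M.~Liu and G.~Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. \emph{Mathematical Programming}, 167:435--480, 2018.

\bibitem[Louren\c{c}o et~al.(2021)]{LMT21}
B.~F. Louren\c{c}o, M.~Muramatsu, and T.~Tsuchiya. Solving SDP completely with an interior point oracle. \emph{Optimization Methods and Software}, 36:425--471, 2021.

\bibitem[Porkolab and Khachiyan(1997)]{PK97}
L.~Porkolab and L.~Khachiyan. On the complexity of semidefinite programs. \emph{Journal of Global Optimization}, 10:351--365, 1997.

\bibitem[Radzik(1998)]{Rad98}
T.~Radzik. Fractional combinatorial optimization. In D.-Z. Du and P.~M. Pardalos, editors, \emph{Handbook of Combinatorial Optimization}. Kluwer, 1998.

\bibitem[Ramana(1997)]{Ram97}
M.~V. Ramana. An exact duality theory for semidefinite programming and its complexity implications. \emph{Mathematical Programming}, 77:129--162, 1997.

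\bibitem[Rockafellar(1970)]{Roc70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Solern\'o(1991)]{Sol91}
P.~Solern\'o. Effective {\L}ojasiewicz inequalities in semialgebraic geometry. \emph{Applicable Algebra in Engineering, Communication and Computing}, 2:1--14, 1991.

\bibitem[von Neumann(1928)]{vN28}
J.~von Neumann. Zur Theorie der Gesellschaftsspiele. \emph{Mathematische Annalen}, 100:295--320, 1928.

\bibitem[von Neumann(1953)]{vN53}
J.~von Neumann. A certain zero-sum two-person game equivalent to the optimal assignment problem. In \emph{Contributions to the Theory of Games II}, pages 5--12. Princeton University Press, 1953.

\bibitem[von Stengel(2024)]{vS24}
B.~von Stengel. Zero-sum games and linear programming duality. \emph{Mathematics of Operations Research}, 49(2):1091--1108, 2024.

\end{thebibliography}

\end{document}
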